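# A Dichotomy of Functions for the Cutset Bound of the Bidirectional Relay with Full-Support Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes observe correlated memoryless sources $X$ and $Y$, and each sends one message to a relay. Both must compute $f(X,Y)$ from the relay's broadcast. Ravi and Dey gave a cutset outer bound for this network and suspected that it is loose. We classify functions by whether it is loose for some full-support source.

Suppose that the table of $f$ has distinct rows and distinct columns. If $f(x,y)=f(x,y')=f(x',y)$ for some $x\ne x'$ and $y\ne y'$, the bound is loose on a nonempty open set of full-support sources. This holds under vanishing block error, and even under vanishing symbol error. Otherwise, the bound is the symbol-error rate region for every full-support source.

For Boolean functions the classification is complete under block error: the bound is tight for all full-support sources exactly when $f(x,y)=g_1(x)\oplus g_2(y)$. For the AND of a doubly symmetric binary source with crossover probability $p\in(0,1)$, the bound is loose under both criteria when $p>p^*\approx0.726$, and tight under symbol error when $p\le p^*$.

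## I. Introduction

A cutset bound asks how much information must cross each cut of a network when the nodes on either side cooperate freely. When the network computes a function, the codes that are best for different cuts may be incompatible. Proving this is difficult, because structured codes can let an intermediate node process messages that it cannot decode [3].

We study this question for the bidirectional relay network of Ravi and Dey [1]. Node A holds $X$ and node B holds $Y$. They transmit to a relay at rates $R_A$ and $R_B$, and the relay replies to both at rate $R_C$. Both nodes then output $Z=f(X,Y)$.

The cutset bound of [1, Lemma 1] combines the Orlitsky–Roche rates [2] on the uplinks with $R_C\ge\max\{H(Z|X),H(Z|Y)\}$. The two uplink constraints can be met together, and the broadcast constraint can be met separately. In [1, Remark 1] the authors suspect that all three cannot always be met, but give no example. We know of no published example since. The question is left open there even for the AND of a doubly symmetric binary source (DSBS), the example used to compare the two inner bounds of [1].

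Our model for an answer is the dichotomy of Han and Kobayashi [4]. They found all functions whose computation at a single decoder requires the Slepian–Wolf rates for every full-support source. Kuzuoka and Watanabe [5] gave a counterpart for sources with memory. We prove a dichotomy of this kind for the cutset bound of the relay network.

Cutset bounds are known to be loose in other computation problems, including zero-error network computing [6] and the modulo-sum problem [7]. In the modulo-sum problem, the node that receives the two messages must recover $Z$. Our relay need not recover any symbol of $X$, $Y$ or $Z$, so a different argument is needed.

Our converse shows that, at the cutset rates, the broadcast must be essentially a function of $Z^n$ for suitable sources. We then take two source realizations with the same messages and function values, and resample them in parallel. The two realizations turn out to agree almost everywhere, which forces $R_A\ge H(X|Z)$.

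The first step is a conditional form of the Gács–Körner argument [8]. Conditionally independent copies are the tool of Zhang and Yeung [9], and comparing two inputs with a common transcript recalls the lower bound of Feige, Kilian and Naor [10]. We also use the more capable order of Körner and Marton [11]. The matching scheme combines two known facts: unordered collections are cheaper to describe than sequences [12], and correlated collections of words can be matched by typicality [13].

### A. Contributions and organization

- We show that the cutset bound is loose, on an open set of full-support sources, for every function with distinct rows and columns that has a monochromatic *corner*. Without a corner, it is tight under symbol error for all full-support sources (Theorem 1).
- We deduce a complete classification of Boolean functions under the block-error criterion of [1] (Corollary 1).
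- For the AND of a DSBS, we find the exact crossover probability at which the bound stops being tight under symbol error. Beyond it, the bound is also loose under block error (Theorem 2).
- These results follow from a converse for a class of sources (Theorem 3) and a sufficient condition for tightness under symbol error (Theorem 4).

| Case | Block error | Symbol error |
|---|---|---|
| Distinct rows and columns, with a corner | Loose on an open set | Loose on an open set |
| Distinct rows and columns, no corner | Not settled in general | Always tight |
| Boolean $f$ | Always tight iff $f=g_1\oplus g_2$ | Always tight iff $f=g_1\oplus g_2$ |
| AND, DSBS$(p)$, $p>p^*$ | Loose | Loose |
| AND, DSBS$(p)$, $p\le p^*$ | Not settled for $p\neq 1/2$ | Tight |

*Table I. The cutset bound for full-support sources.*

Section II contains the definitions and Section III the results. Sections IV and V prove the converse and the achievability. Section VI derives the classification, and Section VII concludes.

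## II. Problem formulation and preliminaries

Alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. The pairs $(X_i,Y_i)$ are i.i.d. with law $P$, and $Z_i=f(X_i,Y_i)$. Boldface denotes a vector of length $n$, and $Y_{-i}$ is $\mathbf Y$ without its $i$th entry. We call $P$ *positive* if it has full support.

### A. Codes and rate regions

A code has messages
$$A=\phi_A(\mathbf X),\qquad B=\phi_B(\mathbf Y),\qquad C=\phi_C(A,B),$$
which take at most $2^{nR_A}$, $2^{nR_B}$ and $2^{nR_C}$ values. Node A estimates $\mathbf Z$ from $(C,\mathbf X)$, and node B estimates it from $(C,\mathbf Y)$.

The *block error* is the probability that either estimate differs from $\mathbf Z$. The *symbol error* is the expected fraction of positions at which either estimate is wrong. Let $\mathscr R_\epsilon$ and $\mathscr R_s$ be the closures of the sets of triples achievable with vanishing block error and vanishing symbol error, respectively. Thus $\mathscr R_\epsilon$ is the $\epsilon$-error region of [1], and $\mathscr R_\epsilon\subseteq\mathscr R_s$.

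Write $[x]$ for the row $f(x,\cdot)$ and $[y]$ for the column $f(\cdot,y)$. For positive $P$, two letters are confusable exactly when their rows, or columns, differ. The cutset bound of [1] then reads
$$R_A\ge H([X]\,|\,Y),\quad R_B\ge H([Y]\,|\,X),\quad R_C\ge R_C^*:=\max\{H(Z|X),H(Z|Y)\}.\tag{1}$$
It also holds for $\mathscr R_s$ (Lemma 5). It is *tight* under a criterion if it equals the corresponding region, and *loose* otherwise.

We call $f$ *reduced* if its rows are distinct and its columns are distinct. For reduced $f$ and positive $P$, tightness means that the region contains the *cutset point*
$$\mathbf R^*=\big(H(X|Y),\,H(Y|X),\,R_C^*\big).$$
We use the notation $\mathbf R^*$ for arbitrary $f$ and $P$.

### B. Corners and refinement

**Definition 1.** A *corner* of $f$ consists of three cells with $f(x,y)=f(x,y')=f(x',y)$, where $x\ne x'$ and $y\ne y'$.

Join two cells in the support of $P$ if they share a row or a column and have the same value of $f$. The *refinement* of $f$ maps each cell to its connected component. We say that $f$ has *connected level sets* if it equals its refinement up to renaming of values.

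Given $X$, or given $Y$, a function and its refinement determine each other. Hence refinement changes neither the rate regions nor $\mathbf R^*$.

### C. Ideal distributions

We need a notion of tightness that survives when positive distributions converge to one with zeros.

**Definition 2.** The *defect* of encoders $(\phi_A,\phi_B,\phi_C)$ of length $n$ is
$$\begin{aligned}\Delta={}&\big[H(A)-nH(X|Y)+2H(\mathbf X|A,\mathbf Y)\big]+\big[H(B)-nH(Y|X)+2H(\mathbf Y|B,\mathbf X)\big]\\&+\big[H(C)-nR_C^*+2H(\mathbf Z|C,\mathbf X)+2H(\mathbf Z|C,\mathbf Y)\big].\end{aligned}$$
A distribution $P$ is *ideal* for $f$ if $\inf\Delta/n=0$, where the infimum is over all lengths and encoders.

Since $H(A)\ge I(A;\mathbf X|\mathbf Y)$, the first bracket is at least $H(\mathbf X|A,\mathbf Y)$. In the same way, the second is at least $H(\mathbf Y|B,\mathbf X)$, and the third is at least $H(\mathbf Z|C,\mathbf X)+H(\mathbf Z|C,\mathbf Y)$. Therefore $P$ is ideal exactly when some sequence of encoders satisfies
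$$H(A)\le nH(X|Y)+o(n),\quad H(B)\le nH(Y|X)+o(n),\quad H(C)\le nR_C^*+o(n),\tag{2}$$
$$H(\mathbf X|A,\mathbf Y)+H(\mathbf Y|B,\mathbf X)+H(\mathbf Z|C,\mathbf X)+H(\mathbf Z|C,\mathbf Y)=o(n).\tag{3}$$
This property depends only on the restriction of $f$ to the support of $P$, and is unchanged by refinement.

## III. Results

### A. Results for classes of functions

**Theorem 1 (dichotomy).** Let $f$ be reduced.

(a) If $f$ has a corner, there is a nonempty open set of positive distributions for which $\mathbf R^*\notin\mathscr R_s$. For these distributions the cutset bound is loose under both criteria.

(b) If $f$ has no corner, the cutset bound equals $\mathscr R_s$ for every positive distribution.

**Corollary 1 (Boolean functions).** Let $f$ take values in $\{0,1\}$, on arbitrary finite alphabets. Under either criterion, the cutset bound is tight for all positive distributions if and only if $f(x,y)=g_1(x)\oplus g_2(y)$ for some Boolean $g_1,g_2$.

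**Example 1.** Part (a) applies to $\min(x,y)$, $\max(x,y)$ and $\mathbb 1\{x>y\}$ on any ordered alphabet with at least two letters. It also applies to equality on at least three letters. Part (b) applies to the function $y(x+y)$ on bits, studied in [1, Examples 5 and 6].

**Remark 1.** The Han–Kobayashi functions [4], [5] are the reduced functions with $f(x,y)\ne f(x',y')$ whenever $x\ne x'$ and $y\ne y'$. Equivalently, they are reduced and each level set lies in one row or one column. A reduced $f$ has no corner exactly when its refinement on $\mathcal X\times\mathcal Y$ is such a function (see the proof of Theorem 1(b)). So the condition that rules out any gain over Slepian–Wolf coding at a single decoder is also the one that makes the relay's cutset bound always tight under symbol error.

### B. Results for individual sources

In a DSBS$(p)$, the bits $X$ and $Y$ are uniform and differ with probability $p$. For $Z=X\wedge Y$ we have $\mathbf R^*=(h(p),h(p),h(p)/2)$. The schemes of [1, Theorem 5] achieve $(h(p),h(p),h(p))$ and $(1,h(p),h(p)/2)$.

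**Theorem 2 (AND).** Let $p^*\approx0.726$ be the unique root in $(0,1)$ of
$$h\Big(\frac{1-p}{2}\Big)+\frac{h(p)}2=1.$$
For the AND of a DSBS$(p)$ with $0<p<1$, we have $\mathbf R^*\in\mathscr R_s$ if and only if $p\le p^*$. In particular, $\mathbf R^*\notin\mathscr R_\epsilon$ for $p>p^*$.

**Remark 2.** An extra $1-p$ bits on each uplink suffice, even under block error. A Körner–Marton code [3] over $\mathbb F_3$ delivers $X+Y$, of entropy $h(p)+1-p$, to the relay. The relay then knows $Z$ and broadcasts at rate $h(p)/2$.

Both theorems rest on the following converse. Let $\bar X$ be a conditionally independent copy of $X$ given $(Y,Z)$. Recall that one channel is *more capable* than another if its mutual information is at least as large for every input distribution [11].

**Theorem 3 (converse).** Suppose that $P$, which may have zeros, and $f$ satisfy the following conditions.

- **(C1)** The level sets of $f$ are connected, and $H(Z|X)=H(Z|Y)$.
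- **(C2)** Two values of $Z$, named $0$ and $1$, have positive probability. Given $Z=0$, the support of $X$ is $\{0,1\}$. Every other value of $Z$ determines $X$, and $Z=1$ implies $X=1$.
- **(C3)** For a letter of $Y$ named $1$,
$$P(Y{=}1|X{=}0,Z{=}0)+P(Y{=}1|X{=}1,Z{=}0)>1,\qquad P(X{=}1|Y{=}1,Z{=}0)>\tfrac12 .$$
- **(C4)** The channel $X\to\bar X$ is more capable than the channel $X\to Y$.

If $P$ is ideal for $f$, then $I(X;Y)\le I(X;Z)$.

**Theorem 4 (achievability).** For any $f$ and $P$, if $I(X;Y)\le\max\{I(X;Z),I(Y;Z)\}$, then $\mathbf R^*\in\mathscr R_s$.

## IV. Converse: Proof of Theorem 3

Fix a sequence of encoders satisfying (2) and (3). By (C1), $R_C^*=H(Z|X)=H(Z|Y)$.

### A. Structure of the messages

**Lemma 1.** $H(C|\mathbf Z)=o(n)$.

*Proof.* By (3),
$$H(C|\mathbf X)\ge I(C;\mathbf Z|\mathbf X)=nH(Z|X)-o(n).\tag{4}$$
Together with (2), this gives $H(C|\mathbf X,\mathbf Z)\le H(C)-I(C;\mathbf Z|\mathbf X)=o(n)$. Similarly $H(C|\mathbf Y,\mathbf Z)=o(n)$.

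Let $P_z$ be the law of $(X,Y)$ given $Z=z$. For a distribution $q$ on its support, put
$$d(q)=D(q\|P_z),\qquad e(q)=2D(q\|P_z)-D(q_X\|P_{X|Z=z})-D(q_Y\|P_{Y|Z=z}).$$
The function $e$ is continuous and is a sum of two conditional divergences. If $e(q)=0$, then $q/P_z$ is constant along rows and columns of the support, so $q=P_z$ by connectedness. By compactness, for each $\eta>0$ there is $K$ such that $d(q)\le\eta+Ke(q)$ for all $z$ and $q$.

Put $U_i=(C,X^{i-1},Y^{i-1},Z_{-i})$. The chain rule and memorylessness give
$$H(C|\mathbf Z)=\sum_iI(U_i;X_i,Y_i|Z_i),$$
$$H(C|\mathbf X,\mathbf Z)=\sum_iI(C,X_{-i},Y^{i-1},Z_{-i};Y_i|X_i,Z_i)\ge\sum_iI(U_i;Y_i|X_i,Z_i).$$
Likewise $H(C|\mathbf Y,\mathbf Z)\ge\sum_iI(U_i;X_i|Y_i,Z_i)$. Apply $d\le\eta+Ke$ to the law of $(X_i,Y_i)$ given $(U_i,Z_i)$, then average and sum over $i$:
$$H(C|\mathbf Z)\le\eta n+K\big(H(C|\mathbf X,\mathbf Z)+H(C|\mathbf Y,\mathbf Z)\big)=\eta n+o(n).$$
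Since $\eta$ is arbitrary, the lemma follows. ∎

The next lemma is where we use that the relay sees only $A$ and $B$.

**Lemma 2.** $I(B;\mathbf X|A,\mathbf Z)=o(n)$ and $I(A;\mathbf Y|B,\mathbf Z)=o(n)$.

*Proof.* Since $C$ is a function of $(A,B)$, relations (2) and (4) give
$$H(B|A,C)=H(B|A)-H(C|A)\le H(B)-H(C|\mathbf X)\le nH(Y|X,Z)+o(n).$$
By Lemma 1,
$$H(B|A,\mathbf Z)\le H(B|A,C)+H(C|\mathbf Z)\le nH(Y|X,Z)+o(n).$$
On the other hand, (3) gives
$$H(B|\mathbf X,\mathbf Z)\ge H(\mathbf Y|\mathbf X,\mathbf Z)-H(\mathbf Y|B,\mathbf X)=nH(Y|X,Z)-o(n).$$
Subtracting proves the first claim. The second is symmetric. ∎

### B. Two realizations with the same messages

Draw $\bar{\mathbf X}$ as a conditionally independent copy of $\mathbf X$ given $(\mathbf Y,\mathbf Z)$. The quadruples $(X_i,Y_i,Z_i,\bar X_i)$ are then i.i.d. Put
$$\bar A=\phi_A(\bar{\mathbf X}),\qquad T=(A,B,\bar A,\mathbf Z).$$
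Next draw $(\mathbf X',\mathbf Y',\bar{\mathbf X}')$ as a conditionally independent copy of $(\mathbf X,\mathbf Y,\bar{\mathbf X})$ given $T$. The primed triple produces the same $A$, $B$, $\bar A$ and $\mathbf Z$.

The joint law has two symmetries. We may exchange the primed and unprimed triples. We may also exchange $(\mathbf X,\mathbf X')$ with $(\bar{\mathbf X},\bar{\mathbf X}')$.

**Lemma 3.** The following hold:
$$H(\mathbf X,\mathbf Y|A,B,\mathbf Z)-H(\mathbf X,\mathbf Y|T)=o(n),\tag{5}$$
$$H(\mathbf X|A,\mathbf Z)-H(\mathbf X|T)=o(n),\tag{6}$$
$$H(\bar{\mathbf X}'|\bar A,\mathbf X')=o(n).\tag{7}$$

*Proof.* The left side of (5) equals
$$I(\bar A;\mathbf X,\mathbf Y|A,B,\mathbf Z)\le I(\bar A;\mathbf X,\mathbf Y|B,\mathbf Z)=I(\bar A;\mathbf Y|B,\mathbf Z).$$
This is $o(n)$ by Lemma 2, because $(\bar{\mathbf X},\mathbf Y,\mathbf Z)$ has the law of $(\mathbf X,\mathbf Y,\mathbf Z)$.

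The left side of (6) equals $I(B;\mathbf X|A,\mathbf Z)+I(\bar A;\mathbf X|A,B,\mathbf Z)$. This is $o(n)$ by Lemma 2 and (5).

By the symmetries, the left side of (7) equals $H(\mathbf X|A,\bar{\mathbf X})$. Apply (C4) and Lemma 9(a) of the appendix to the law of $\mathbf X$ given each value of $A$. This gives $H(\mathbf X|A,\bar{\mathbf X})\le H(\mathbf X|A,\mathbf Y)=o(n)$. ∎

The next lemma is the main step. Where both realizations hold a $1$, resampling almost never changes just one of them.

**Lemma 4.** Let $S=\{i:(X_i,X_i',\bar X_i,\bar X_i')=(1,1,1,0)\}$. Then $\mathbb E|S|=o(n)$.

*Proof.* Put $V=(\mathbf X,\bar{\mathbf X},\mathbf X')$. For $v=(\mathbf x,\bar{\mathbf x},\mathbf x')$ and $a=\phi_A(\mathbf x)$, define the probability distribution
$$Q(v,\mathbf z)=P_{\mathbf X\bar{\mathbf X}\mathbf Z}(\mathbf x,\bar{\mathbf x},\mathbf z)\,P_{\mathbf X|A\mathbf Z}(\mathbf x'|a,\mathbf z).$$
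We bound the quantity
$$\Gamma=\mathbb E\log\frac{P(\mathbf Z|V,\bar{\mathbf X}')}{Q(\mathbf Z|V)}$$
from above and below.

*Upper bound.* By conditional independence given $T$, and by (6),
$$D(P_{V\mathbf Z}\|Q)=H(\mathbf X'|A,\mathbf Z)-H(\mathbf X'|\mathbf X,\bar{\mathbf X},\mathbf Z)\le H(\mathbf X'|A,\mathbf Z)-H(\mathbf X'|T)=o(n).$$
Since $V$ determines $(\bar A,\mathbf X')$, relation (7) gives
$$\Gamma\le I(\mathbf Z;\bar{\mathbf X}'|V)+D(P_{V\mathbf Z}\|Q)=o(n).\tag{8}$$

*Lower bound.* Let $\theta=P(X{=}1,Z{=}1)/P(X{=}1,Z{=}0)>0$. Suppose that $Q(v,\mathbf z)>0$, so that
$$Q(v,\mathbf z)=\frac{P_{\mathbf X\bar{\mathbf X}\mathbf Z}(\mathbf x,\bar{\mathbf x},\mathbf z)\;P_{\mathbf X\mathbf Z}(\mathbf x',\mathbf z)}{P_{A\mathbf Z}(a,\mathbf z)}.$$
Take a position with $x_i=\bar x_i=x_i'=1$ and $z_i=0$. Let $\mathbf z^+$ be $\mathbf z$ with $z_i$ changed to $1$.

Since $Z=1$ forces $X=\bar X=1$, this change multiplies the first factor of the numerator by at least $\theta$. It multiplies the second factor by exactly $\theta$. For the denominator,
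$$P_{A\mathbf Z}(a,\mathbf z^+)=\theta\sum_{\mathbf u:\ \phi_A(\mathbf u)=a,\ u_i=1}P_{\mathbf X\mathbf Z}(\mathbf u,\mathbf z)\le\theta\,P_{A\mathbf Z}(a,\mathbf z).$$
Hence
$$Q(v,\mathbf z^+)\ge\theta\,Q(v,\mathbf z).\tag{9}$$

Now fix a value $(v,\bar{\mathbf x}')$ of positive probability. It determines $S$. Starting from any $\mathbf z$ that vanishes on $S$, we may apply (9) at the positions of any subset of $S$. All the resulting sequences are distinct, so
$$Q(Z_i=0\text{ for all }i\in S\mid v)\le(1+\theta)^{-|S|}.$$
Under $P(\cdot|v,\bar{\mathbf x}')$ this event has probability one, because $X_i'\ne\bar X_i'$ forces $Z_i=0$ by (C2). The divergence between the two conditional laws is therefore at least $|S|\log(1+\theta)$. Averaging gives $\Gamma\ge\mathbb E|S|\log(1+\theta)$, and (8) completes the proof. ∎

### C. Completion of the proof

By conditional independence given $T$, together with (6) and (5),
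$$I(\mathbf Y;\mathbf X'|\mathbf X,\mathbf Z)\le H(\mathbf X'|A,\mathbf Z)-H(\mathbf X'|T)=o(n),$$
$$I(\bar{\mathbf X};\mathbf X',\mathbf Y'|\mathbf X,\mathbf Y,\mathbf Z)\le H(\mathbf X',\mathbf Y'|A,B,\mathbf Z)-H(\mathbf X',\mathbf Y'|T)=o(n).$$
Let $J$ be an independent uniform position. Because the unprimed quadruples are i.i.d., the two left sides are at least
$$nI(Y_J;X_J'|X_J,Z_J)\quad\text{and}\quad nI(\bar X_J;X_J',Y_J'|X_J,Y_J,Z_J),$$
respectively.

Pass to a subsequence on which the law of $(Z,X,Y,\bar X,X',Y',\bar X')$ at position $J$ converges to a limit $\mu$. The bounds above, Lemma 4 and the two symmetries give the following facts under $\mu$.

1. Given $(X,X',Z)$, the laws of $Y$ and $Y'$ are $P_{Y|XZ}(\cdot|X,Z)$ and $P_{Y|XZ}(\cdot|X',Z)$.
2. Given $(X,Y,X',Y',Z)$, the laws of $\bar X$ and $\bar X'$ are $P_{X|YZ}(\cdot|Y,Z)$ and $P_{X|YZ}(\cdot|Y',Z)$.
3. The event $(X,X',\bar X,\bar X')=(1,0,1,1)$ has probability zero.

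Suppose that $\mu(X\ne X')>0$. By (C2) and symmetry, the event $E=\{X=1,X'=0,Z=0\}$ has positive probability. Fact 1, the union bound and (C3) give
$$\mu(Y=Y'=1\mid E)\ge P(Y{=}1|X{=}1,Z{=}0)+P(Y{=}1|X{=}0,Z{=}0)-1>0.$$
In the same way, fact 2 gives
$$\mu(\bar X=\bar X'=1\mid E,\ Y=Y'=1)\ge2P(X{=}1|Y{=}1,Z{=}0)-1>0.$$
This contradicts fact 3. Hence $\mu(X\ne X')=0$.

It follows that
$$H(\mathbf X|T)=H(\mathbf X|T,\mathbf X')\le nH(X_J|X_J')=o(n).$$
By (6), $H(\mathbf X|A,\mathbf Z)=o(n)$. Therefore
$$nH(X|Z)\le H(A)+H(\mathbf X|A,\mathbf Z)\le nH(X|Y)+o(n),$$
which gives $I(X;Y)\le I(X;Z)$. ∎

## V. Achievability: Proof of Theorem 4

Write $I=I(X;Y)$. If $I=0$, the nodes send their sources and the relay bins $\mathbf Z$. So assume, by symmetry, that $0<I\le I(X;Z)$. Put $r=\max\{I-I(Y;Z),0\}$ and fix $\delta\in(0,I/2)$.

Let $L=\lfloor2^{m(I-2\delta)}\rfloor$ and $n=mL$, where $m\to\infty$. Cut the sequences into words $\mathsf X_l,\mathsf Y_l,\mathsf Z_l$ of length $m$, for $1\le l\le L$.

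We use robust typicality, with a parameter small enough that the following standard bounds hold for any two $U,W$ of the variables $X,Y,Z$ [15, Ch. 2]. There are at most $2^{m(H(U)+\delta)}$ typical $U$-words. A random $U$-word is jointly typical with a fixed $W$-word with probability at most $2^{-m(I(U;W)-\delta)}$.

Let $\tau$ be a uniformly random map from $\mathcal Y^m$ to a set of size $\lceil2^{mr}\rceil$.

**Encoding.** The message $A$ is the unordered set of typical words among $\mathsf X_1,\dots,\mathsf X_L$. The message $B$ is defined likewise. The relay forms the set
$$C=\{(f(\mathsf x,\mathsf y),\tau(\mathsf y)):\ \mathsf x\in A,\ \mathsf y\in B,\ (\mathsf x,\mathsf y)\text{ jointly typical}\},$$
where $f$ acts symbol by symbol.

**Decoding.** To estimate $\mathsf Z_k$, node A picks any $(\mathsf z,t)\in C$ with $\mathsf z$ jointly typical with $\mathsf X_k$. Node B picks any $(\mathsf z,t)\in C$ with $\mathsf z$ jointly typical with $\mathsf Y_k$ and $t=\tau(\mathsf Y_k)$. Each outputs its $\mathsf z$, or an arbitrary word if there is none.

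**Error analysis.** Call $(j,l)$ *active* if $(\mathsf X_j,\mathsf Y_l)$ is jointly typical. For $j\ne l$ this has probability at most $2^{-m\delta}/L$. So the expected number of active pairs with $j\neq l$ is at most $L2^{-m\delta}$, and the expected total is at most $2L$.

Both nodes recover $\mathsf Z_k$ unless one of these events occurs:

- E1: $(k,k)$ is not active.
- E2: $(k,l)$ or $(l,k)$ is active for some $l\ne k$.
- E3: an active pair $(j,l)$ with $j,l\ne k$ produces an element that passes the test of node A or node B.

We have $\Pr(\mathrm{E1})\to0$ and $\Pr(\mathrm{E2})\le2\cdot2^{-m\delta}$.

For E3, condition on all words with index other than $k$, and fix an active pair $(j,l)$ among them. Its element passes the test of node A with probability at most $2^{-m(I(X;Z)-\delta)}$. Outside E2 we have $\mathsf Y_l\ne\mathsf Y_k$. The probability that these two words differ and the element passes the test of node B is at most $2^{-m(I(Y;Z)+r-\delta)}$.

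Both bounds are at most $2^{-m(I-\delta)}$, so $\Pr(\mathrm{E3}\setminus\mathrm{E2})\le4\cdot2^{-m\delta}$. We can therefore fix maps $\tau$ for which the symbol error tends to zero.

**Rates.** If $M\ge L$, a set of size at most $M$ has at most $(eM/L)^L$ subsets of size at most $L$. Thus
$$H(A)\le n(H(X|Y)+3\delta)+o(n),\qquad H(B)\le n(H(Y|X)+3\delta)+o(n).$$

Let $C_0=\{(\mathsf Z_l,\tau(\mathsf Y_l)):\mathsf Z_l\text{ typical}\}$. Each element in the symmetric difference of $C$ and $C_0$ comes from an active pair with $j\ne l$ or an inactive pair $(l,l)$. The expected number of these pairs is $o(L)$, and an element takes $O(m)$ bits to describe. Hence $H(C|C_0)=o(n)$.

If $r=0$, then $C_0$ is a function of $\mathbf Z$. If $r>0$, the counting bound gives
$$H(C_0)\le n(H(Z)+r-I+3\delta)+o(n)=n(H(Z|Y)+3\delta)+o(n).$$
In both cases,
$$\max\{H(C|\mathbf X),H(C|\mathbf Y)\}\le n(R_C^*+3\delta)+o(n).\tag{10}$$

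Finally, fix $m$ and repeat this code over many independent blocks. The nodes compress their sequences of messages at rates just above $H(A)$ and $H(B)$ per block. The relay computes the sequence of sets $C$ and broadcasts a random bin index at a rate just above the left side of (10). Both nodes recover that sequence with vanishing error probability, by the Slepian–Wolf theorem [16]. Letting $m\to\infty$ and then $\delta\to0$ proves the theorem. ∎

## VI. Classification: Proofs of Theorems 1 and 2

### A. Passing to distributions with zeros

**Lemma 5.** For positive $P$, every triple in $\mathscr R_s$ satisfies (1). If moreover $f$ is reduced and $\mathbf R^*\in\mathscr R_s$, then $P$ is ideal.

*Proof.* Take codes with vanishing symbol error. Fano's inequality, applied at each position, gives $H(\mathbf Z|C,\mathbf X)+H(\mathbf Z|C,\mathbf Y)=o(n)$.

Since $C$ is a function of $(A,\mathbf Y)$, node B's estimate of $Z_i$ has the form $g_i(U_i,Y_i)$ with $U_i=(A,Y_{-i})$. Also, $U_i-X_i-Y_i$ is a Markov chain. So this estimate is wrong with probability at least
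$$\min_{x,y}P(y|x)\cdot\Pr\{g_i(U_i,\cdot)\ne f(X_i,\cdot)\}.$$
The rows $[X_i]$ can thus be estimated from $(A,\mathbf Y)$ with vanishing average error. Hence $H([X_1],\dots,[X_n]\,|\,A,\mathbf Y)=o(n)$, and the same holds with the two nodes exchanged.

These four estimates imply (1). For reduced $f$ they give (3), and rates tending to $\mathbf R^*$ give (2). ∎

**Lemma 6.** For fixed $f$, the set of ideal distributions is closed.

*Proof.* Let $P_k\to P$, with each $P_k$ ideal. We can write $P_k=(1-\eta_k)P+\eta_kP_k'$, where $P_k'$ is a distribution and $\eta_k\to0$. Choose encoders for $P_k$, of some length $n$, with defect at most $n/k$.

Generate each source pair from $P_k'$ with probability $\eta_k$, and from $P$ otherwise. Let $W$ record the positions of the first kind and the source pairs at those positions. Given $W=w$, the remaining $n_w$ pairs are i.i.d. with law $P$. The encoders restrict to encoders of length $n_w$, with some defect $\Delta_w\ge0$.

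Let $\sigma(P)$ be the sum of the coordinates of $\mathbf R^*$, which is continuous in $P$. We have $\mathbb E\,n_W=(1-\eta_k)n$. Conditioning on $W$ does not increase any of the seven block entropies in Definition 2, so
$$\mathbb E\,\Delta_W\le n/k+n\big(\sigma(P_k)-(1-\eta_k)\sigma(P)\big).$$
Thus $\mathbb E\,\Delta_W/\mathbb E\,n_W\to0$. Some $w$ with $n_w\ge1$ has $\Delta_w/n_w$ at most this ratio. Hence $P$ is ideal. ∎

### B. Two sources that are not ideal

**Lemma 7.** For the AND of a DSBS$(p)$ with $0<p<1$, we have $I(X;Y)\le I(X;Z)$ exactly when $p\le p^*$. For $p>p^*$ the source is not ideal.

*Proof.* Here $I(X;Y)=1-h(p)$ and $I(X;Z)=h(\frac{1-p}2)-\frac12h(p)$. The inequality therefore says that
$$g(p):=h\Big(\frac{1-p}2\Big)+\frac{h(p)}2\ge1.$$
The function $g$ is strictly concave, with $g(0)=1$, $g(1/2)>1$ and $g(1)=0$. So $g\ge1$ exactly on $[0,p^*]$, and $p^*>1/2$.

Let $p>p^*$ and $q=1-p<1/2$. Exchange the names of the two letters of $Y$. Then $X\ne Y$ with probability $q$, and $Z=1$ exactly at the cell $(1,0)$.

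Both level sets are connected, and $H(Z|X)=H(Z|Y)=h(q)/2$. This gives (C1), and (C2) is immediate. The two quantities in (C3) are $q+1$ and $1-q$, so (C3) holds.

We can have $\bar X\ne X$ only when $Y=1$. Hence $X\to\bar X$ is a binary symmetric channel with crossover probability $q(1-q)<q$. The channel $X\to Y$ is a degraded version of it, so (C4) holds. Theorem 3 now shows that the source is not ideal. ∎

The second source will handle functions whose corners all lie in constant $2\times2$ blocks. Let $(X_0,Y_0)$ be a pair of bits with law
$$\frac1{2+3\beta}\begin{pmatrix}1&2\beta\\ \beta&1\end{pmatrix},$$
where rows are indexed by $X_0=0,1$. By an independent choice, set $(X,Y)$ equal to $(X_0,Y_0)$, $(X_0,*)$ or $(*,Y_0)$, with probabilities $0.8$, $0.1$ and $0.1$.

Let $Z=0$ on $\{0,1\}^2$. Give each of the other four cells of the support its own nonzero value, with $Z=1$ at $(1,*)$.

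**Lemma 8.** For all sufficiently small $\beta>0$, this source is not ideal.

*Proof.* The level sets are connected. The map $(x,y)\mapsto(1-y,1-x)$, with $1-*=*$, preserves the law and permutes the level sets. Thus $H(Z|X)=H(Z|Y)$, which gives (C1). Condition (C2) is immediate. For (C3), when $\beta<1/2$,
$$\frac{2\beta}{1+2\beta}+\frac1{1+\beta}>1,\qquad\frac1{1+2\beta}>\frac12 .$$

For (C4), note that $\bar X$ reveals whether $X=*$. Adding this information to $Y$ can only increase $I(X;Y)$, so it suffices to consider inputs on $\{0,1\}$.

On these inputs, $X\to Y$ is a binary channel followed by an erasure with probability $1/9$. Its crossover probabilities are $\frac{2\beta}{1+2\beta}$ and $\frac\beta{1+\beta}$, both in $[\beta/2,1/2]$. For the channel $X\to\bar X$ and $x\in\{0,1\}$,
$$P(X=x,\bar X\ne x\mid Z=0)=\frac1{2+3\beta}\Big(\frac\beta{1+\beta}+\frac{2\beta}{1+2\beta}\Big)\le3\beta\,P(X=x\mid Z=0).$$
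Also $\bar X=X$ when $Z\ne0$, so both crossover probabilities of $X\to\bar X$ are at most $3\beta$. Lemma 9(b) gives (C4).

As $\beta\to0$, we have $H(X|Z)\to0.8$ and $H(X|Y)\to0.1+0.9\,h(1/9)<0.6$. Thus $I(X;Y)>I(X;Z)$ for small $\beta$, and Theorem 3 applies. ∎

### C. Proof of Theorem 1

*Part (a).* Call a $2\times2$ subtable an *AND subtable* if exactly three of its entries are equal. If $f$ has one, place on it a source from Lemma 7 with $p>p^*$. This distribution is not ideal for $f$.

Suppose instead that $f$ has no AND subtable. Then its corner lies in a constant $2\times2$ subtable, with some value $c$. Name the rows and the columns of that subtable $0$ and $1$. Since $f$ is reduced, there are a column $*$ and a row $*$ with
$$f(0,*)\ne f(1,*),\qquad f(*,0)\ne f(*,1).$$
None of these four values equals $c$, since that would create an AND subtable.

Place the source of Lemma 8 on these eight cells. The components of $f$ on this support are the constant block and four single cells. So the refinement of $f$ is the function of Lemma 8, and the distribution is not ideal.

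In either case, the distributions that are not ideal form a nonempty subset of the simplex, which is relatively open by Lemma 6. It therefore contains a nonempty open set of positive distributions. By Lemma 5, $\mathbf R^*\notin\mathscr R_s$ for each of them.

*Part (b).* Consider the graph that defines the refinement. If a component contained both a row edge and a column edge, some cell would meet edges of both kinds. This would be a corner. So each component lies in one row or one column.

Replace $Z$ by its refinement. Given $Z$, one of $X$ and $Y$ is constant, so $I(X;Y|Z)=0$. Hence $I(X;Y)\le I(X;Y,Z)=I(X;Z)$. Theorem 4 and Lemma 5 complete the proof. ∎

*Proof of Corollary 1.* If $f=g_1\oplus g_2$, then $H([X]\,|\,Y)=H(Z|Y)$ and $H([Y]\,|\,X)=H(Z|X)$. The bound (1) is then achieved under block error by the scheme of [1, Theorem 5] in which the relay broadcasts the XOR of the two messages.

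Otherwise, some $2\times2$ subtable has odd parity and so contains a corner. Merge equal rows and equal columns. The resulting function is reduced and still has a corner, so Theorem 1(a) gives a positive source for which its bound is loose.

Now replace each merged letter by a uniformly random member of its class, independently at the two nodes. This gives a positive source for $f$ with the same bound (1). A code for this source is a randomized code for the merged one, and the randomness can be fixed without increasing the error. So the bound is loose for $f$. ∎

### D. Proof of Theorem 2

For $p\le p^*$, Lemma 7 and Theorem 4 give $\mathbf R^*\in\mathscr R_s$. For $p>p^*$, Lemmas 7 and 5 give $\mathbf R^*\notin\mathscr R_s$. ∎

## VII. Conclusion

The suspicion of Ravi and Dey is correct for every reduced function with a corner, and already for the AND of two correlated bits. Under symbol error, these are exactly the reduced functions for which some full-support source makes the cutset bound loose. For Boolean functions the classification is complete under block error as well.

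Two questions remain. First, we have not proved Theorem 1(b), or the tightness part of Theorem 2, under block error. The scheme of Section V mismatches a vanishing fraction of the words, and matching all of them is governed by a different threshold [14]. Second, our converse shows a positive gap to the cutset bound but does not determine its size.

## Appendix: More capable channels

Part (a) of the following lemma is standard.

**Lemma 9.**

(a) If the channel $X\to V$ is more capable than the channel $X\to Y$, the same is true of their $n$-fold memoryless extensions.

(b) For all sufficiently small $\beta>0$, the following holds. Any binary channel with both crossover probabilities at most $3\beta$ is more capable than any binary channel with both crossover probabilities in $[\beta/2,1/2]$ followed by an erasure with probability $1/9$.

*Proof.* (a) Let $\mathbf X$ have any law. We may generate $\mathbf V$ and $\mathbf Y$ independently given $\mathbf X$. With $W_i=(V^{i-1},Y_{i+1}^n)$, telescoping gives
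$$I(\mathbf X;\mathbf V)-I(\mathbf X;\mathbf Y)=\sum_i\big[I(X_i;V_i|W_i)-I(X_i;Y_i|W_i)\big]\ge0.$$

(b) Let $I_\alpha(s)$ be the mutual information of the binary symmetric channel with crossover probability $\alpha$ and a Bernoulli$(s)$ input. Raising the crossover probabilities of a binary channel within $[0,1/2]$ degrades it. So it suffices to show that $I_{3\beta}(s)\ge\frac89I_{\beta/2}(s)$. By symmetry we may take $s\le1/2$.

Both sides vanish at $s=0$, and
$$I_\alpha'(s)=\frac{2(1-2\alpha)}{\ln2}\operatorname{artanh}\big((1-2\alpha)(1-2s)\big).$$
With $c=(1-6\beta)/(1-\beta)$ and $w=(1-\beta)(1-2s)$, we get for $s<1/2$
$$\frac{I_{3\beta}'(s)}{I_{\beta/2}'(s)}=c\,\frac{\operatorname{artanh}(cw)}{\operatorname{artanh}w}.$$
The power series of $\operatorname{artanh}$ has nonnegative coefficients, so $t\mapsto\ln\operatorname{artanh}(e^t)$ is convex. As $c<1$, the ratio is therefore nonincreasing in $w$. Its minimum is at $s=0$, where it equals $c\,h'(3\beta)/h'(\beta/2)$. This tends to $1$ as $\beta\to0$, so it exceeds $8/9$ for small $\beta$. Integrating in $s$ proves the claim. ∎
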